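# Why Partial Feature Removal Improves Generalization: A Shorter Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Pan, Toh and Zhou state that weakening one semantic feature to scale $C_1<0.4$ makes gradient descent learn both features of every class in the multi-view model, whereas vanilla training learns only one. We give a short, self-contained proof of a corrected form of this theorem. One argument covers the augmented and vanilla runs, and its main tool is a convexity inequality applied twice. The result falls short of the printed statement. That statement is false without an additional hypothesis, which its proof uses implicitly. With this hypothesis we prove all of its conclusions about the augmented run for $C_1\le0.14$, and its one-feature conclusion about the vanilla run for all but $o(k)$ of the $k$ classes. We also show that for $C_1\ge0.255$, small loss on the augmented multi-view data does not force both features to be learned.

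## 1. Introduction

Cropping or masking an image hides part of the evidence for its label. A network trained on such images cannot depend on a single cue, so one expects it to learn several, and to do better on test images in which a cue is missing.

Li, Pan, Toh and Zhou (2025), henceforth LPTZ, formalize this in the multi-view model of Allen-Zhu and Li (2023). We take their Theorem 4.3 as their main theorem, since it is the one they argue in full. It asserts that supervised learning (SL) with partial feature removal $\mathcal A_1$ learns both features of each class and classifies single-view data correctly. Vanilla SL learns one feature per class and fails on about half of that data. Their argument maintains a five-part induction hypothesis through four lemmas. It imports the gradient estimates and the entire vanilla analysis from Allen-Zhu and Li.

Our proof maintains two inequalities and imports no result about neural networks. It compares the current network with simpler ones, using convexity of the cross-entropy in the class scores. Comparison with a network whose learned features are all large gives the decay of the loss. Comparison with a network in which one class is replaced by the average class shows that no class carries much of that loss. The second fact keeps unwanted correlations small in both runs, and it keeps the second feature unlearned in the vanilla run.

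Our contributions are the following.

- We prove the separation between SL with $\mathcal A_1$ and vanilla SL. We keep the feature noise, the Gaussian noise, the multiple patches per feature and the failure probability $e^{-\Omega(\log^2k)}$ of LPTZ.
- The same proof covers their combined augmentation $\mathcal A_3$ on clean test data, in a corresponding range of scales.
- We exhibit two obstructions to proving the statement as printed.

**Where we fall short.** We require $C_1(1+C_1)<0.16$ in place of $C_1<0.4$. Our one-feature conclusion for vanilla SL omits $O(k/\log k)$ classes. We also add Assumption 4.2, and we fix the relative sizes of the polynomials and polylogarithms that LPTZ leave unspecified. Section 4.2 discusses these differences.

## 2. Related Work

**Data Augmentation.** Shen et al. (2022) study augmentation as a way of changing how often features occur. Zou et al. (2023) and Chidambaram et al. (2023) analyze Mixup, and Oh and Yun (2024) analyze Cutout and CutMix in binary classification. The closest precursor of LPTZ is the FixMatch analysis of Li, Pan, Tan, Toh and Zhou (2025), where augmentation erases a feature completely. Partial removal raises a new difficulty, because the network can compensate by enlarging the feature it already has. We know of no other proof of the LPTZ theorem.

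**Feature Learning Analysis.** Three ideas below come from Allen-Zhu and Li (2023): the race between two features from their random initial values, the bound obtained by following the largest class, and the use of extreme training samples to turn small loss into inequalities between classes. LPTZ adapt the last idea to augmented samples. Chidambaram et al. (2023) shorten the vanilla analysis in a simplified model without Gaussian noise, also for $(1-o(1))k$ classes.

Comparison with a linearized network is a standard device. We follow Ji and Telgarsky (2020); see also Frei and Gu (2021) and, for CNNs, Cao et al. (2022). What we add is the comparison with the average class and the treatment of a class that has learned only one feature.

## 3. Problem Setup

Asymptotic notation refers to $k\to\infty$. We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max(x,0)$.

### 3.1. Data Distribution

Let $\mathcal V=\{v_{i,l}:i\in[k],\,l\in[2]\}$ be orthonormal in $\mathbb R^d$.

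**Definition 3.1** (Allen-Zhu and Li, 2023, as used by LPTZ). Draw $y$ uniformly from $[k]$. The set $\mathcal V(X)$ contains $v_{y,1}$ and $v_{y,2}$. It contains each other feature, called *noisy*, independently with probability $s/k$. Each $v\in\mathcal V(X)$ occupies its own set $\mathcal P_v$ of $C_p=O(1)$ patches among the $P$ patches of $X$. For $p\in\mathcal P_v$,
$$x_p=z_pv+\sum_{v'\in\mathcal V}\alpha_{p,v'}v'+\xi_p,\qquad z_p\ge0,\quad \alpha_{p,v'}\in[0,\gamma],\quad \xi_p\sim\mathcal N(0,\sigma_p^2I).\tag{1}$$
The remaining *background* patches have this form with $z_p=0$ and $\xi_p\sim\mathcal N(0,\gamma^2k^2I/d)$. The Gaussian vectors are independent. Put $Z_v=\sum_{p\in\mathcal P_v}z_p$, with $Z_v=0$ for absent features, and $Z_{i,l}=Z_{v_{i,l}}$.

- Under the multi-view law $\mathcal D_m$, both $Z_{y,l}$ lie in $[1,O(1)]$, and noisy features have $Z_v\in[\Omega(1),0.4]$.
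- Under the single-view law $\mathcal D_s$, a uniform $l^*\in[2]$ has $Z_{y,l^*}\in[1,O(1)]$ and $Z_{y,3-l^*}\in[\rho,O(\rho)]$. Noisy features have $Z_v\in[\Omega(\Gamma),\Gamma]$.

The training set consists of $N$ independent draws from $(1-\mu)\mathcal D_m+\mu\mathcal D_s$.

### 3.2. Supervised Learning with Data Augmentation

**Neural Network.** The smoothed ReLU $\phi$ is defined by $\phi(0)=0$ and $\phi'(x)=\min\{1,([x]^+/\varrho)^{q-1}\}$. The scores and class probabilities are
$$F_i(X)=\sum_{r\in[m]}\sum_{p\in[P]}\phi(\langle w_{i,r},x_p\rangle),\qquad \mathrm{logit}_i=\frac{e^{F_i}}{\sum_je^{F_j}}.$$

**Supervised Learning.** Each training sample is augmented once, independently of the others. The objective $L$ is the average of $\mathrm{CE}(F)=-\log\mathrm{logit}_y$ over the resulting set. We run $T$ steps of gradient descent with step size $\eta$, starting from independent $w_{i,r}\sim\mathcal N(0,\sigma_0^2I)$. Feature learning is measured by
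$$\Phi_{i,l}=\sum_{r\in[m]}[\langle w_{i,r},v_{i,l}\rangle]^+,\qquad \Phi_i=\Phi_{i,1}+\Phi_{i,2}.$$

**Parameter Assumption 3.2.**

1. The integer $q\ge3$ is fixed, $\sigma_0^{q-2}=1/k$, $\rho=k^{-0.1}$, $\gamma\le\tilde O(\sigma_0/k)$ and $P\le\mathrm{poly}(k)$. Each of $s,m,1/\Gamma$ is of the order of a positive power of $\log k$, and $m\ge\log^2k$.
2. The threshold $\varrho$ is a sufficiently small inverse power of $\log k$. Moreover $\sigma_p\sqrt d\le\varrho^2$ and $\gamma^qk^{q-1}P\le\varrho^{q-1}$.
3. $\eta T=k^c$ for an arbitrary constant $c>4$, and $N=\mathrm{poly}(k)$. Each of $1/\eta,\sqrt d,N,1/\mu$ is at least a sufficiently large power of $k$, depending on $c$.

The values $q=4$, $\gamma=k^{-1.5}$ and $P=k^2$ are allowed.

## 4. Main Results

Section 4.1 states the theorem, and Section 4.2 compares it with the statement of LPTZ.

### 4.1. Diverse Feature Learning with $\mathcal A_1$ and $\mathcal A_3$

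**Assumptions.** We describe a run by three constants: the scale $A$ of the retained feature, the scale $B$ of the weakened feature, and the scale $\nu$ of noisy features.

| Run | $A$ | $B$ | $\nu$ |
|---|---|---|---|
| Vanilla SL | $1$ | $1$ | $0.4$ |
| SL with $\mathcal A_1$ | $1$ | $C_1$ | $0.4$ |
| SL with $\mathcal A_3$ | $1-C_2$ | $C_1-C_2$ | $0.4+C_3$ |

Here $C_1,C_2,C_3$ are the positive constants of LPTZ. We call the last two runs *removal runs*.

**Assumption 4.1.** Augmentation preserves $y$, $\mathcal V(X)$ and the form (1), with all $Z_v=O(1)$. It may shrink the vectors $\xi_p$. An augmented multi-view sample has $Z_{y,l}\ge A$ and $Z_{y,3-l}\ge B$ for some $l$, and its noisy features have $Z_v\in[\Omega(1),\nu]$.

These are the multi-view scale conditions of LPTZ's Assumptions 4.1 and A.5. We also need the extreme scales to occur. Let $j\ne y$ and $\emptyset\ne S\subseteq[2]$. A multi-view training sample with label $y$ is *$\varepsilon$-hard of type $(y,l;j,S)$* if
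$$Z_{y,l}\le A+\varepsilon,\qquad Z_{y,3-l}\le B+\varepsilon,\qquad Z_{j,l'}\ge\nu-\varepsilon\quad(l'\in S).$$

**Assumption 4.2.** Fix any $\varepsilon=1/\mathrm{polylog}(k)$. Given its label $y$ and the presence of $v_{j,l'}$ for $l'\in S$, a training sample is $\varepsilon$-hard of type $(y,l;j,S)$ with probability at least $1/\mathrm{polylog}(k)$, uniformly over types.

This holds, for example, if the scales are independent and uniform on their intervals, and each feature is weakened with probability at least $1/\mathrm{polylog}(k)$. LPTZ use this property, with $\varepsilon$ of order $1/\log k$, inside the proof of their Claim E.5.

**Results.**

**Theorem 4.3.** *Suppose Assumptions 3.2, 4.1 and 4.2 hold for the vanilla run and for a removal run $\mathcal A$ with*
$$B>0,\qquad A+B>2\nu,\qquad B(A+B)<\nu^2.\tag{2}$$
*For large $k$, with probability $1-e^{-\Omega(\log^2k)}$, the two networks have the following properties after $T$ steps.*

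**(a) Diverse Feature Learning.** *We have $\Phi^{\mathcal A}_{i,l}\ge\Omega(\log k)$ for all $i$ and $l$. For all but $O(k/\log k)$ classes $i$, there is an $l$ with $\Phi^{\rm SL}_{i,l}\ge\Omega(\log k)$ and $\Phi^{\rm SL}_{i,3-l}\le\tilde O(\sigma_0)$.*

**(b) Improved Generalization.** *With probability $1-e^{-\Omega(\log^2k)}$ over a test sample,*
$$F_y(X)\ge\max_{j\ne y}F_j(X)+\Omega(\log k)$$
*holds for both networks under $\mathcal D_m$, and for $F^{\mathcal A}$ under $\mathcal D_s$. With probability $1/2\pm o(1)$ under $\mathcal D_s$,*
$$\max_{j\ne y}F^{\rm SL}_j(X)\ge F^{\rm SL}_y(X)+1/\mathrm{polylog}(k).$$

**(c) Larger Features.** *For every $i$,*
$$\Phi_i^{\mathcal A}\ge\Big(1-\frac4c-o(1)\Big)\frac{0.6}{(A+B)/2-\nu}\,\Phi_i^{\rm SL}.$$

For $\mathcal A_1$, condition (2) reads $C_1(1+C_1)<0.16$, which holds for $0<C_1\le0.14$. For $\mathcal A_3$, the denominator in (c) is $0.1+C_1/2-C_2-C_3$. Thus (c) is the ratio bound of LPTZ's Theorem 4.8, up to its first factor. The proof is in Appendices A–F.

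### 4.2. Limits of the Original Statement

**Proposition 4.4.** *Theorem 4.3 of LPTZ is false under its printed assumptions.*

*Proof.* Their Assumption 4.1 only places the augmented scales in $[C_1,O(1)]$ and $[1,O(1)]$, so the identity map satisfies it. The two runs then have the same law. Their conclusions (7) and (8) are incompatible events for that law, so they cannot both have probability above $1/2$. ∎

Assumption 4.2 removes this example. The next obstruction remains.

**Proposition 4.5.** *Let $C_1<0.4$ and $C_1(1+C_1)>0.32$. With high probability there are weights with $\Phi_{1,1}=0$ whose loss on every $\mathcal A_1$-augmented multi-view training sample is $e^{-\Omega(\log^2k)}$.*

*Proof.* Choose $\beta$ with $0.8/C_1<\beta<(1+C_1)/0.4$, and let $U=\log^2k$. Set $w_{1,1}=\beta Uv_{1,2}$ and $w_{j,1}=U(v_{j,1}+v_{j,2})$ for $j\ne1$. Set all other weights to zero. The score estimate (4) below uses only size bounds that these weights satisfy. Up to $o(1)$, the margin is at least $(C_1\beta-0.8)U$ for label $1$, and at least $(1+C_1-\max\{0.4\beta,0.8\})U$ for the other labels. ∎

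**Discussion.** Claim E.5 of LPTZ deduces from small loss that every feature is learned. Proposition 4.5 shows that this deduction fails for $C_1\ge0.255$. It does not show that gradient descent reaches such weights.

Their Claim E.2 has a separate gap. It uses $\mathrm{logit}_i=O(1/k)$ when one feature of class $i$ is small, although their bound on $\mathrm{logit}_i$ needs both to be small. Our Lemma D.1 supplies the missing step, and it is one of the places where we need the last condition in (2).

For vanilla SL, the result that LPTZ quote as Proposition B.1 has probability $1-o(1)$ for each class. It therefore supports a conclusion about most classes, as in part (a).

## 5. Conclusion

In the range (2), the benefit of partial feature removal follows from a scalar growth estimate and two convex comparisons. The same comparisons control vanilla training.

**Limitations and Future Work.** (a) Under Assumption 4.2, we neither prove nor refute the LPTZ conclusion when $C_1(1+C_1)\ge0.16$. (b) We take $N$ and $1/\mu$ large compared with $\eta T$, so the theorem does not cover training long enough to memorize individual samples. (c) We make no claim about feature mixing alone or about the noisy test distribution in their Theorems 4.6 and 4.8.

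## References

- Allen-Zhu, Z. and Li, Y. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023. arXiv:2012.09816.
- Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.
- Chidambaram, M., Wang, X., Wu, C., and Ge, R. Provably learning diverse features in multi-view data with Midpoint Mixup. ICML, 2023. arXiv:2210.13512.
- Frei, S. and Gu, Q. Proxy convexity: A unified framework for the analysis of neural networks trained by gradient descent. NeurIPS, 2021. arXiv:2106.13792.
- Ji, Z. and Telgarsky, M. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020. arXiv:1909.12292.
- Li, J., Pan, J., Tan, V. Y. F., Toh, K.-C., and Zhou, P. Towards understanding why FixMatch generalizes better than supervised learning. ICLR, 2025. arXiv:2410.11206.
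- Li, J., Pan, J., Toh, K.-C., and Zhou, P. Towards understanding why data augmentation improves generalization. arXiv:2502.08940, 2025.
- Oh, J. and Yun, C. Provable benefit of Cutout and CutMix for feature learning. NeurIPS, 2024. arXiv:2410.23672.
- Shen, R., Bubeck, S., and Gunasekar, S. Data augmentation as feature manipulation. ICML, 2022. arXiv:2203.01572.
- Zou, D., Cao, Y., Li, Y., and Gu, Q. The benefits of Mixup for feature learning. ICML, 2023.

## A. Conventions and Typical Samples

We consider one run at a time. *Time* is $\eta$ times the iteration number, so training ends at time $k^c$. We write $\dot f=(f(t+\eta)-f(t))/\eta$, and $\int f$ for the corresponding sum $\eta\sum f$. A quantity is *negligible* if its size is at most $k^{-c-10}$.

Lemma D.3 will fix a power $M\ge\log^2k$ of $\log k$. The symbol $Q$ denotes a power of $\log k$ that may change between occurrences and does not depend on $\varrho$. We write $Q_0$ if it does not depend on $M$ either. We choose $\varrho$ after $M$, so that $Q\sqrt\varrho=o(1)$ throughout.

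Let $\hat{\mathbb E}$ be the training average with single-view samples counted as zero. The *frequency* of an event is $\hat{\mathbb E}$ of its indicator.

**Fact A.1.** *With probability $1-e^{-\Omega(\log^2k)}$ the following hold.*

1. *Single-view samples contribute negligibly to $\nabla L$ and to any average of quantities bounded by $Q$. Every sample has at most $Q_0$ features.*
2. *Each label has frequency $(1\pm o(1))/k$, and each feature is noisy with frequency $(1\pm o(1))s/k$. Two given features occur together, at least one being noisy, with frequency at most $Q_0/k^2$. A given label occurs with $n\le2$ given noisy features with frequency at most $Q_0k^{-1-n}$.*
3. *Hard samples of type $(y,l;j,S)$ have frequency at least $k^{-1-|S|}/Q_0$ for $\varepsilon=1/\log k$, and at least $k^{-1-|S|}/Q$ for $\varepsilon=1/M$.*
4. *Initially $|\langle w_{i,r},v\rangle|\le\sigma_0\log k$ and $\max_r\langle w_{i,r},v_{i,l}\rangle\ge\sigma_0$ for all indices.*
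5. *Write $\xi_p=\kappa_pg_p$ with $g_p\sim\mathcal N(0,I/d)$, so that $\kappa_p\le\varrho^2$ on feature patches and $\kappa_p\le\gamma k$ on background patches. Then $|\langle g_p,v\rangle|\le(\log k)/\sqrt d$, and $|\langle w_{i,r},g_p\rangle|\le2\sigma_0\log k$ at all times.*

*With the same probability, a fresh sample has at most $Q_0$ features and satisfies item 5 at the final time.*

*Proof.* Items 1–3 are Chernoff bounds, using $\|x_p\|=O(1)$ and $\phi'\le1$ for the gradient. Item 4 follows from Gaussian tails and $m\ge\log^2k$.

Gaussian tails also give the bound on $\langle g_p,v\rangle$, the bound $1.5\sigma_0\log k$ at initialization, $\|g_p\|^2\le2$, and $|\langle g_p,g_{p'}\rangle|=O((\log k)/\sqrt d)$ for distinct training patches. Hence $\langle w_{i,r},g_p\rangle$ changes at rate $O(1/N+P(\log k)/\sqrt d)$, which is negligible. For a fresh sample, use independence and $\|w_{i,r}\|\le1.1\sigma_0\sqrt d+O(Pk^c)\le1.2\sigma_0\sqrt d$. ∎

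We work on this event. By item 1, a sample has at most $Q_0$ types, so summing over types overcounts it by at most that factor.

Since $\phi'$ is $(q/\varrho)$-Lipschitz, $L$ is $\mathrm{poly}(k)$-smooth. For our $\eta$, each step is negligible and $\dot L\le-\frac12\|\nabla L\|^2$. Thus $L$ is non-increasing, and
$$\int_t^{t'}\|\nabla L\|^2\le2L(t).\tag{3}$$

## B. Induction Hypothesis

Put $\lambda=\sqrt\varrho$, $\tau=\varrho^{q-1}k$ and $t_1=\varrho k^2$. Note that $\phi'(\sigma_0)=\sigma_0/\tau$. Write $a_{i,r,l}=\langle w_{i,r},v_{i,l}\rangle$, and call $a_{i,l}=\max_ra_{i,r,l}$ the *leader* of $v_{i,l}$. Let $\bar\Phi$ be the mean of the $2k$ numbers $\Phi_{i,l}$. With $\chi_i=\mathbb I_{y=i}-\mathrm{logit}_i$, define
$$\mathrm{out}_i=\hat{\mathbb E}[\mathbb I_{y=i}\,\chi_i],\qquad \mathrm{in}_{i,l}=\hat{\mathbb E}[\mathbb I_{y\ne i,\ v_{i,l}\in\mathcal V(X)}\,\mathrm{logit}_i],\qquad R_i=\hat{\mathbb E}|\chi_i|.$$
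The first quantity pushes the features of class $i$ up, and the second pushes $v_{i,l}$ down.

**Induction Hypothesis B.1.** *At all times $t$ up to the present, and for all $i,l$,*
$$\text{(H1)}\quad\Phi_{i,l}\le M,\qquad\qquad\text{(H2)}\quad\int_{t_1}^tR_i\le k^{0.9}\ \text{ if }t\ge t_1.$$

It holds initially. All lemmas below concern times up to which it holds. Section F.2 shows that it never fails.

## C. Gradient Calculations and Function Approximation

**Lemma C.1.** *Every sample covered by Fact A.1 satisfies*
$$-O(m\varrho)\le F_i(X)-\sum_lZ_{i,l}\Phi_{i,l}\le Q\sigma_0.\tag{4}$$
*If every feature of class $i$ present in $X$ has leader at most $2\lambda$, then*
$$\mathrm{logit}_i=O(1/k),\qquad\text{and}\qquad \mathrm{logit}_i=O(\mathrm{CE}(F)/k)\ \text{ if }y\ne i.\tag{5}$$
*There are functions $e_i\ge0$ with $\int e_i\le Q\varrho\sigma_0$ such that each coordinate $b=\langle w_{i,r},v\rangle$, $v\in\mathcal V$, satisfies*
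$$\dot b=\hat{\mathbb E}\Big[(1\pm O(\varrho))\,\chi_i\sum_{p\in\mathcal P_v}z_p\phi'(z_pb)\Big]\pm e_i.\tag{6}$$

*Proof.* Suppose that, so far, $a_{i,r,l}\ge-2\sigma_0\log k$ and $|\langle w_{i,r},v\rangle|\le2\sigma_0\log k$ for $v$ outside class $i$. We derive the conclusions, and then show that these bounds persist.

By (H1) and $k\sigma_0\ge1$, we have $\sum_v|\langle w_{i,r},v\rangle|\le Qk\sigma_0$. Hence $h_p=\langle w_{i,r},x_p\rangle$ satisfies
$$h_p=z_p\langle w_{i,r},v\rangle\pm Q\varrho^2\sigma_0\ \text{ on }\mathcal P_v,\qquad |h_p|\le Q\gamma k\sigma_0\ \text{ on background patches}.$$
Background patches add at most $mP\phi(Q\gamma k\sigma_0)\le Q\sigma_0^2$ to $F_i$. Since $[x]^+-\varrho\le\phi(x)\le[x]^+$, we obtain (4).

Under the condition for (5), $F_i=o(1)$. All scores are nonnegative, so $(k-1)/\sum_je^{F_j}\le1-\mathrm{logit}_y\le\min\{1,\mathrm{CE}(F)\}$, which gives (5). It follows that $R_i\le Q/k$. With (H2), this gives $\int R_i\le Q\varrho k$.

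Up to a negligible term, $\dot b=\hat{\mathbb E}[\chi_i\sum_p\phi'(h_p)\langle x_p,v\rangle]$. The Gaussian part of $\langle x_p,v\rangle$ contributes negligibly. The coefficients $\alpha_{p,v}$ contribute to the inner sum at most
$$\gamma\sum_p\phi'(h_p)\le Q\gamma+\gamma P\,\phi'(Q\gamma k\sigma_0)\le Q\sigma_0/k.\tag{7}$$
On $\mathcal P_v$ we have $\phi'(h_p)=(1\pm O(\varrho))\phi'(z_pb)\pm Q\sigma_0/k$. Indeed, either $h_p=(1\pm\varrho)z_pb$, or both arguments are at most $Q\varrho\sigma_0$. This proves (6), with $e_i$ equal to $Q\sigma_0R_i/k$ plus a negligible term.

Now let $v$ lie outside class $i$. A sample containing $v$ either contains a feature of class $i$ or satisfies (5). Hence $\hat{\mathbb E}[|\chi_i|\mathbb I_{v\in\mathcal V(X)}]\le Q/k^2$. Use this bound before $t_1$ and (H2) afterwards. The total movement of $b$ is at most
$$\frac{Q\sigma_0}{\tau}\Big(\frac{Qt_1}{k^2}+k^{0.9}\Big)+Q\varrho\sigma_0=o(\sigma_0).$$
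Finally, a negative coordinate moves only through $e_i$. By Fact A.1(4), both supposed bounds persist. ∎

A feature present in a multi-view sample has $Z_v=\Theta(1)$ and $O(1)$ patches, so $\sum_pz_p\phi'(z_pb)=\Theta(\phi'(b))$. There are therefore constants $c_0,C_0>0$ such that $a=a_{i,r,l}$ satisfies
$$\phi'(a)(c_0\,\mathrm{out}_i-C_0\,\mathrm{in}_{i,l})-e_i\ \le\ \dot a\ \le\ \phi'(a)(C_0\,\mathrm{out}_i-c_0\,\mathrm{in}_{i,l})+e_i.\tag{8}$$
Summing over $r$ gives $\dot\Phi_{i,l}\le m(C_0\,\mathrm{out}_i+e_i)-c_0\,\mathrm{in}_{i,l}\,\mathbb I_{a_{i,l}\ge\lambda}$. By (H1), on every time interval $J$,
$$\int_J\mathrm{in}_{i,l}\,\mathbb I_{a_{i,l}\ge\lambda}\le Q\Big(1+\int_J\mathrm{out}_i\Big).\tag{9}$$

**Lemma C.2 (comparison).** *Let $I\subseteq[k]$. For $i\in I$ choose targets $u_{i,l}\in[0,Q]$, with $u_{i,l}=0$ unless $a_{i,l}>\lambda$. Let $D$ be the change of weights that, for $i\in I$ and $l\in[2]$, moves one leading coordinate to $u_{i,l}$ and the other $a_{i,r,l}$ to zero. Then, up to a negligible error,*
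$$-\langle\nabla L,D\rangle\ge L-\hat{\mathbb E}\,\mathrm{CE}(G),$$
*where $G_i=\sum_lu_{i,l}Z_{i,l}\pm o(1)$ for $i\in I$ and $G_i=F_i$ otherwise.*

*Proof.* Define $G_i=F_i+\langle\nabla F_i,D\rangle$. The inequality is convexity of $\mathrm{CE}$ in the scores.

For $i\in I$, the noise in $\langle\nabla F_i,D\rangle$ contributes $o(1)$ by (7). Removing the coordinates $a_{i,r,l}$ cancels $F_i$ up to $o(1)$, because $|\phi(h)-h\phi'(h)|\le\varrho$. A leader above $\lambda$ has $\phi'(h_p)=1$ on each of its patches with $z_p\ge2\lambda$. Its target therefore contributes $u_{i,l}(Z_{i,l}-O(\lambda))$. ∎

## D. Feature Growth and Loss Decay

Call a class *ready* if both of its leaders exceed $\lambda$ in a removal run, or if at least one does in the vanilla run. Define
$$\Psi(a)=\int_\lambda^a\frac{dx}{\phi'(x)}.$$
For $0<a\le\varrho$, we have $\Psi(a)=-\frac{\tau}{q-2}(\sigma_0/a)^{q-2}+O(1)$. This change of variable removes the factor $\phi'(a)$ from (8). While $a\ge\sigma_0/2$, one step changes $\phi'(a)$ by a factor $1\pm O(\varrho)$, and the accumulated error is $\int e_i/\phi'(a)\le Q\varrho\tau$.

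**Lemma D.1 (growth).** *Let $a=a_{i,l}$ in a removal run, and $a=\max_la_{i,l}$ in the vanilla run. Then $a$ exceeds $2\lambda$ before time $t_1/2$, and afterwards it stays above $\lambda$. In particular, all classes are ready from time $t_1/2$ on.*

*Proof.* Let $J$ be an interval on which $a\le2\lambda$. A sample counted by $\mathrm{in}_{i,l}$ either contains both features of class $i$ or satisfies (5). Hence $\mathrm{in}_{i,l}\le Q/k^2$ on $J$, and in the vanilla run this holds for both $l$. We claim that
$$\int_J\mathrm{out}_i\ge\frac{|J|}{Qk}-1.\tag{10}$$
In the vanilla run this follows from (5).

In a removal run, fix a time in $J$ and put $b=\Phi_{i,3-l}$. Let $H$ be the set of features $v_{j,l'}$ with $j\ne i$ and $\nu\Phi_{j,l'}\ge Bb$. We use $(1/M)$-hard samples, for which replacing the scales by $A,B,\nu$ costs $O(1)$ in the score bounds. Those of types $(i,l;\cdot,\cdot)$ have $F_i\le Bb+O(1)$. There are three cases.

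*Case 1: $Bb\le\log k$.* All of these samples have $\chi_i=\Omega(1)$, so $\mathrm{out}_i\ge1/(Qk)$.

*Case 2: $|H|\ge k/Q'$,* where the power $Q'$ of $\log k$ is fixed in Case 3. Those whose competing feature lies in $H$ have $\chi_i=\Omega(1)$. Again $\mathrm{out}_i\ge1/(Qk)$.

*Case 3: neither holds.* Hard samples of types $(\cdot,\cdot;i,\{3-l\})$ have total frequency at least $1/(Qk)$. Those containing a member of $H$ have frequency at most $Q_0|H|/k^2$. For large enough $Q'$, at least half contain no member of $H$.

On these samples $F_i\ge\nu b-O(1)$. By (2), the score of the label is at most
$$(A+B)Bb/\nu+O(1)\le\nu b+O(1).$$
Condition (2) also gives $2B<\nu$, so each of the at most $Q_0$ other classes present has score at most $2Bb+O(1)\le\nu b+O(1)$. The absent classes contribute $O(k)=O(e^{\nu b})$ to $\sum_je^{F_j}$. Thus $\mathrm{logit}_i\ge1/Q$, and $\mathrm{in}_{i,3-l}\ge1/(Qk)$. Also $a_{i,3-l}\ge b/m\ge\lambda$.

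In every case, $\mathrm{out}_i+\mathrm{in}_{i,3-l}\,\mathbb I_{a_{i,3-l}\ge\lambda}\ge1/(Qk)$. Integrating and applying (9) proves (10).

Apply (8) at each step to the coordinate attaining $a$. As long as $a\ge\sigma_0/2$, the increase of $\Psi(a)$ over $J$ is at least
$$\frac{|J|}{Qk}-O(1)-2\int_J\frac{e_i}{\phi'(a)}.\tag{11}$$
Both $-\Psi(\sigma_0)$ and $\Psi(\sigma_0)-\Psi(\sigma_0/2)$ are $\Theta(\tau)$, and the last term is $o(\tau)$. So $a$ stays above $\sigma_0/2$ and exceeds $2\lambda$ by time $Qk\tau\le Q\varrho^2k^2<t_1/2$.

Suppose that $a$ later re-enters $[\lambda,2\lambda]$ from above. There $\phi'(a)=1$, so (11) limits its stay to time $Qk$. By (8), it falls during that stay by at most $Qk\cdot Q/k^2+Q\varrho\sigma_0<\lambda/2$. ∎

For the first comparison, let $U=\log^2k$ and
$$V=\frac12\sum_{i,r,l}a_{i,r,l}^2-U\sum_{i,l}[a_{i,l}-\lambda]^+.$$
Take $I=[k]$ and $u_{i,l}=U\,\mathbb I_{a_{i,l}>\lambda}$ in Lemma C.2. The subtracted term in $V$ is convex, and the vector of targets is a subgradient of it. Therefore $\dot V\le\langle\nabla L,D\rangle+\frac\eta2\|\nabla L\|^2$.

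If the label is ready, $G$ has margin $\Omega(U)$. This uses $A+B>2\nu$ in a removal run and $1>0.8$ in the vanilla run. Then $\mathrm{CE}(G)$ is negligible. On other samples $\mathrm{CE}(G)=O(U)$. If $n$ classes are not ready, we obtain, using (3),
$$\dot V\le O(U)\,n/k-L+e,\qquad\text{where }e\ge0\text{ and }\int e\le1.\tag{12}$$

**Lemma D.2 (loss decay).** *For $t\ge t_1$, we have $\int_{t_1/2}^tL\le Qk$ and $L(t)\le Qk/t$.*

*Proof.* From time $t_1/2$ on, $n=0$. By (H1), $|V|\le Qk$. Integrate (12), and use that $L$ is non-increasing. ∎

**Lemma D.3 (bounded features).** *If $M$ is a large enough power of $\log k$, then $\Phi_{i,l}\le M/2$ in a removal run.*

*Proof.* We first bound the mean. Suppose class $i$ is not ready, say $a_{i,l}\le\lambda$, and put $b_i=\Phi_{i,3-l}$. Take $\varepsilon=1/\log k$. On hard samples of types $(i,l;j,\{l'\})$ and $(j,l';i,\{3-l\})$, bound the loss below by the positive part of the competitor's score minus the label's score. Sum over $(j,l')$ with Jensen's inequality. Omitting one class changes $\bar\Phi$ by $O(M/k)$, so
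$$L\ge\frac1{Q_0k}\sum_{i\text{ not ready}}\Big([(\nu-\varepsilon)\bar\Phi-(B+\varepsilon)b_i-2]^++[(\nu-\varepsilon)b_i-(A+B+2\varepsilon)\bar\Phi-2]^+\Big).$$
Weighting the two arguments by $\nu-\varepsilon$ and $B+\varepsilon$ eliminates $b_i$ and leaves $(\nu^2-B(A+B)-o(1))\bar\Phi-O(1)$. By (2) and (12), $\dot V\le e$ whenever $\bar\Phi$ exceeds a suitable $Q_0$.

At all other times, (H1) gives $V\le kM\bar\Phi+k\le Q_0kM$. Hence $V\le Q_0kM$ throughout. On the other hand,
$$V\ge\sum_{i,l}\big(a_{i,l}^2/4-U^2\big)\ge2k\big(\bar\Phi^2/(4m^2)-U^2\big).$$
It follows that $\bar\Phi\le Q_0\sqrt M$.

Now fix a feature $v_{i,l}$, and consider the multi-view samples in which it is noisy. By Fact A.1(2), the sum of $\Phi_{j,l'}$ over their features with $j\ne i$ has mean at most $Q_0\bar\Phi$. By Markov's inequality, half of them have $\max_{j\ne i}F_j\le Q_0(1+\bar\Phi)$.

If $\Phi_{i,l}$ exceeds a large enough $Q_0\sqrt M$, then $\mathrm{logit}_i\ge1/2$ on that half. So $\mathrm{in}_{i,l}\ge s/(5k)$, while $\mathrm{out}_i\le2/k$. Since $s\to\infty$, (8) then gives $\dot\Phi_{i,l}\le me_i$. Thus $\Phi_{i,l}\le Q_0\sqrt M+1$ throughout, which is at most $M/2$ for our choice of $M$. ∎

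## E. Results on Vanilla SL

**Lemma E.1.** *In the vanilla run, $\Phi_i\le2.1\log k+1$ up to time $k^2$, and $\Phi_i\le\frac{5c}3\log k+1$ throughout.*

*Proof.* Suppose that all $\Phi_j\le h+1$ and that $\Phi_i\ge h$. By (4),
$$\mathrm{out}_i\le Q_0\big(e^{-h}+e^{-0.6h}/k\big).$$
By (8), $\dot\Phi_i\le2m(C_0\,\mathrm{out}_i+e_i)$. For $h=2.1\log k$, this bound integrates to $o(1)$ over time $k^2$. For $h=\frac{5c}3\log k$, it integrates to $o(1)$ over time $k^c$. So no class can be the first to pass from $h$ to $h+1$. ∎

**Lemma E.2.** *With probability $1-e^{-\Omega(\log^2k)}$, all but $O(k/\log k)$ classes in the vanilla run have a feature with $\Phi_{i,l}\le Q\sigma_0$ at all times.*

*Proof.* Fix $i$ and put
$$\zeta_l=\hat{\mathbb E}\Big[\mathbb I_{y=i}\sum_{p\in\mathcal P_{v_{i,l}}}z_p^q\Big]=\Theta(1/k),\qquad T_l=-\frac{\Psi(a_{i,l}(0))}{\zeta_l}=O(k\tau),\qquad \delta=\frac1{m\log^qk}.$$
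Call the class *decided* if $|T_1-T_2|\ge\delta k\tau$.

Given the data, the initial leaders are independent, with densities at most $m/\sigma_0$. On $[\sigma_0,\sigma_0\log k]$, the derivative of $T_l$ in the initial leader has size $\Omega(k\tau/(\sigma_0\log^{q-1}k))$. So the probability that both leaders lie in this range and the class is undecided is $O(1/\log k)$. A Chernoff bound leaves $O(k/\log k)$ undecided classes.

Consider a decided class, say with $T_1<T_2$. Let $t_*$ be the first time one of its leaders exceeds $2\lambda$. Before $t_*$, (5) gives $\chi_i=1-O(1/k)$ on label $i$, and $\mathrm{in}_{i,l}\le Q/k^2$. While a leader is below a small constant times $\varrho$, all of its patches lie in the polynomial part of $\phi$. Then (6) shows that $\Psi(a_{i,l})$ changes at rate
$$(1\pm O(\varrho))\,\zeta_l\pm2e_i/\phi'(a_{i,l}).$$
A change of leading neuron does not affect this estimate, because the increment of a maximum lies between the increments of the old and new maximizers.

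On the remaining range up to $2\lambda$, we have $\Psi=O(1)$, and (8) shows that this range is crossed in time $O(k)$. Consequently $t_*\le T_1+Q\varrho k\tau$. Up to time $t_*$,
$$\Psi(\sigma_0)-Q\varrho\tau\le\Psi(a_{i,2})\le-\zeta_2(T_2-T_1)+Q\varrho\tau\le-\Omega(\delta\tau).$$

On $[t_*,t_1]$, Lemma E.1 gives $\mathrm{in}_{i,l}\le Qk^{-2}e^{0.4\Phi_i}\le Qk^{-1.16}$, so $\int\mathrm{in}_{i,l}\le Qk^{0.84}$. By Lemma D.1, the larger leader stays above $\lambda$. Applying the lower bound in (8) to it gives $\int_{t_*}^{t_1}\mathrm{out}_i\le Qk^{0.84}$. After $t_1$, (H2) bounds both integrals.

By (8), $\Psi(a_{i,2})$ therefore moves after $t_*$ by at most $Qk^{0.9}+Q\varrho\tau=o(\delta\tau)$. The formula for $\Psi$ gives $\sigma_0/2\le a_{i,2}\le Q\sigma_0$, and $\Phi_{i,2}\le ma_{i,2}$. ∎

## F. Proof for SL with and without Augmentation

### F.1. Comparison with the Average Class

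Write $\mathrm{sp}(x)=\log(1+e^x)$. This function is convex and increasing, and $\mathrm{sp}(x+O(1))=O(\mathrm{sp}(x))$. Put
$$\theta_{y,l}=A\Phi_{y,l}+B\Phi_{y,3-l},\qquad \Phi_{j,S}=\sum_{l\in S}\Phi_{j,l}.$$
A $(1/M)$-hard sample of type $(y,l;j,S)$ has $F_y\le\theta_{y,l}+O(1)$ and $F_j\ge\nu\Phi_{j,S}-O(1)$. Its loss is at least $\mathrm{sp}(F_j-F_y)$, and also at least $\mathrm{sp}(\log(k-1)-F_y)$. Summing over types gives
$$\frac1k\sum_{y,l}\Big(\mathrm{sp}(\log k-\theta_{y,l})+\sum_{j\ne y}\sum_{S\ne\emptyset}k^{-|S|}\,\mathrm{sp}(\nu\Phi_{j,S}-\theta_{y,l})\Big)\le QL.\tag{13}$$

**Lemma F.1.** *From time $t_1$ on, every class satisfies $\mathrm{out}_i\le Q(\|\nabla L\|+L/k)$, up to a negligible error.*

*Proof.* The mean of the $\theta_{y,l}$ is $\bar\theta=(A+B)\bar\Phi$. Apply Jensen's inequality to (13), first in $(y,l)$ and then, separately, in $(j,S)$ with $|S|$ fixed. Omitting one class shifts a mean by $O(M/k)$, so
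$$\mathrm{sp}(\log k-\bar\theta)+\sum_{j,\,S\ne\emptyset}k^{-|S|}\,\mathrm{sp}(\nu\Phi_{j,S}-\bar\theta)\le QL,\tag{14}$$
$$\sum_{y,l}k^{-n}\,\mathrm{sp}(n\nu\bar\Phi-\theta_{y,l})\le QL\qquad(n=1,2).\tag{15}$$

In a removal run, apply Lemma C.2 with $I=\{i\}$ and $u_{i,1}=u_{i,2}=\bar\Phi$. This is allowed because class $i$ is ready. We compare the losses on three kinds of samples.

- *Label $i$.* Here $G_i\ge\bar\theta-o(1)$. Thus $\mathrm{CE}(G)$ is at most a constant times $\mathrm{sp}(\log k-\bar\theta)+\sum_j\mathrm{sp}(F_j-\bar\theta)$, where $j$ ranges over the other classes present. By Fact A.1(2) and (14), these samples contribute at most $QL/k$ to $\hat{\mathbb E}\,\mathrm{CE}(G)$.
- *Label $y\ne i$, with $n\ge1$ targeted features present.* The loss increases by at most $\mathrm{sp}(G_i-F_y)$. Here $G_i\le n\nu\bar\Phi+o(1)$ and $F_y\ge\min_l\theta_{y,l}-o(1)$. The frequency for each $y$ is at most $Q_0k^{-1-n}$. By (15), the total increase is at most $QL/k$.
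- *All other samples.* Here $G_i=o(1)$, so the loss increases by at most $e^{G_i}/\sum_je^{F_j}=O(\mathrm{CE}(F)/k)$.

Since $\|D\|\le Q$, Lemma C.2 gives
$$Q\|\nabla L\|\ge\hat{\mathbb E}[\mathbb I_{y=i}\,\mathrm{CE}(F)]-QL/k\ge\mathrm{out}_i-QL/k.$$

In the vanilla run, target one feature whose leader exceeds $\lambda$, with value $2\bar\Phi=\bar\theta$, and set the other target to zero. Only the second item changes: it now needs $\sum_{y,l}k^{-1}\mathrm{sp}(2\nu\bar\Phi-\theta_{y,l})\le QL$. By Lemmas E.1 and E.2, the mean over $j$ of $\max_l\Phi_{j,l}$ is $2\bar\Phi-O(1)$. So this bound follows from (13) and Jensen's inequality, keeping for each $j$ only the singleton $S$ of its larger feature. ∎

### F.2. Proof of Induction Hypothesis B.1

Lemmas D.3 and E.1 give (H1) with $M/2$ in place of $M$.

For $t\ge t_1$, the Cauchy–Schwarz inequality, (3) and Lemma D.2 give
$$\int_t^{2t}\|\nabla L\|\le O\big(\sqrt{tL(t)}\big)\le Q\sqrt k.$$
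The run after $t_1$ is covered by $O(\log k)$ such intervals. Lemmas F.1 and D.2 therefore give $\int_{t_1}\mathrm{out}_i\le Q\sqrt k$. By (5),
$$R_i\le\mathrm{out}_i+\sum_l\mathrm{in}_{i,l}\,\mathbb I_{a_{i,l}\ge\lambda}+O(L/k).$$
With (9), this yields $\int_{t_1}R_i\le Q\sqrt k\le k^{0.9}/2$. One step changes the quantities in (H1) and (H2) by $o(1)$, so the hypothesis holds until time $k^c$. ∎

### F.3. Proof of Theorem 4.3

At the final time, $L\le Qk^{1-c}$. The terms with $S=\{1,2\}$ in (13) give $\mathrm{sp}(\nu\Phi_j-\theta_{y,l})\le Qk^{4-c}$. Hence there is $\Lambda=(c-4-o(1))\log k$ such that, for all $y\ne j$ and all $l$,
$$A\Phi_{y,l}+B\Phi_{y,3-l}\ge\nu\Phi_j+\Lambda.\tag{16}$$
Averaging over $l$ gives
$$\tfrac{A+B}2\,\Phi_y\ge\nu\Phi_j+\Lambda.\tag{17}$$
A fresh sample satisfies (4) with probability $1-e^{-\Omega(\log^2k)}$.

**Multi-view data.** In every run $A+B\le2$ and $\nu\ge0.4$. By (4) and (17),
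$$F_y-F_j\ge\Phi_y-0.4\Phi_j-o(1)\ge\Lambda-o(1).$$

**Removal runs.** Exchanging $y$ and $j$ in (17) gives $\Phi_y\le(A+B)\Phi_j/(2\nu)$. Substitute this into (16) and use (2):
$$\Phi_{y,l}\ge A\Phi_{y,l}\ge\Big(\nu-\frac{B(A+B)}{2\nu}\Big)\Phi_j+\Lambda\ge\frac\nu2\,\Phi_j+\Lambda.$$
This proves the first statement of (a). On single-view data,
$$F_y-F_j\ge\Phi_{y,l^*}-\Gamma\Phi_j-o(1)\ge\Lambda-o(1).$$

**The vanilla run.** By (17), $\Phi_y\ge\Lambda$. In a decided class one feature has $\Phi_{y,l}\le Q\sigma_0$, so the other has $\Phi_{y,3-l}\ge\Lambda-o(1)$. This completes (a).

With probability $1/2-o(1)$, a single-view sample has a decided label and $l^*$ indexes its learned feature. Then $F_y\ge\Lambda-o(1)$, while Lemma E.1 gives $F_j\le O(\Gamma\log k)+o(1)$. The prediction is correct.

With probability $1/2-o(1)$, the label is decided and $l^*$ indexes the unlearned feature. Then (4) gives $F_y\le Q(\sigma_0+\rho)=k^{-\Omega(1)}$. Except with probability $e^{-s/2}=o(1)$, the sample contains the learned feature of another decided class $j$. One of its patches has $z_p=\Omega(\Gamma)$, so
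$$F_j\ge\phi\big(\Omega(\Gamma\lambda)\big)\ge1/\mathrm{polylog}(k).$$
This completes (b).

**Feature sizes.** In the removal run, choose $y$ in (17) to minimize $\Phi_y$. This gives $\Phi_i^{\mathcal A}\ge\Lambda/((A+B)/2-\nu)$ for every $i$. Comparing with $\Phi_i^{\rm SL}\le\frac{5c}3\log k+1$ proves (c). ∎
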